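# At every point, a series-parallel matroid is hardest for contention resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A contention resolution scheme (CR scheme) receives a point $x$ of a matroid polytope and a random set containing each element $e$ independently with probability $x_e$. It must return an independent subset. One usually fixes the matroid and looks for the worst point. We fix the point and look for the worst matroid.

We prove that, among all matroids whose polytope contains $x$, the smallest optimal balancedness at $x$ is attained by the graphic matroid of a series-parallel graph. The proof rests on an exchange theorem. At every point of a matroid base polytope with no integral coordinate, some two coordinates can trade mass in either direction until one of them reaches $0$ or $1$, without leaving the polytope.

As an application, we determine for all $1\le k<n$ the largest expected number of elements that must be dropped, over all matroids of rank $k$ on $n$ elements and all points of their base polytopes. It equals $\sum_l(1-1/n_l)^{n_l}$, where the $n_l$ split $n$ into $\min(k,n-k)$ nearly equal parts. The extremal matroid is unique up to isomorphism. It is a partition matroid if $k\le n/2$ and a direct sum of circuits if $k\ge n/2$.

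## 1 Introduction

### 1.1 Contention resolution schemes

CR schemes were introduced in [3] to round fractional solutions of submodular maximization problems. Let $M$ be a matroid on a finite set $N$, with rank function $r=r_M$ and polytope
$$P(M)=\{x\in\mathbb R_{\ge0}^N : x(A)\le r(A)\ \ \forall A\subseteq N\}.$$
For $x\in[0,1]^N$, let $R(x)$ contain each element $e$ independently with probability $x_e$, and let
$$F_M(x):=\mathbb E[r(R(x))].$$

**Definition 1.1.** Let $x\in P(M)$ and $c\in[0,1]^N$. A *CR scheme for $M$ at $x$* is a randomized map $\pi$ sending each $A\subseteq N$ to an independent subset of $A$.

- It is *$c$-balanced* if $\mathbb P[e\in\pi(R(x))]\ge c_ex_e$ for every $e$.
- It is *monotone* if $\mathbb P[e\in\pi(A)]\ge\mathbb P[e\in\pi(B)]$ whenever $e\in A\subseteq B$.

The *optimal balancedness of $M$ at $x$* is the largest $\gamma\in[0,1]$ for which a $(\gamma,\dots,\gamma)$-balanced scheme exists.

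Our question is the following. *Among all matroids with $x\in P(M)$, which one makes contention at $x$ hardest to resolve?*

### 1.2 Matroids

We follow the terminology of [14]. The uniform matroid of rank $k$ on $n$ elements is $U_n^k$. The base polytope is $B(M)=\{x\in P(M):x(N)=r(N)\}$, and the dual matroid satisfies $B(M^*)=\mathbf 1-B(M)$. We write $\mathcal M(x)$ for the finite set of matroids on $N$ with $x\in B(M)$.

**Definition 1.2.** A matroid is *series-parallel* if it can be built from the empty matroid by adding loops and coloops and by making series and parallel extensions. Equivalently, it is the graphic matroid of a graph with no $K_4$ minor.

We use two standard facts.

**Fact 1.1** (see [13]). *Let $f:2^E\to\mathbb Z$ be submodular with $f(\emptyset)=0$, and let $B(f)=\{w: w(E)=f(E),\ w(A)\le f(A)\ \forall A\}$. Let $a,b\in\mathbb Z^E$ satisfy $a\le b\le a+\mathbf 1$. If $B(f)\cap[a,b]$ is nonempty, then it equals $a+B(K)$ for a matroid $K$ on $E$.*

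**Fact 1.2** ([15], see [14, Section 8.3]). *A connected series-parallel matroid with at least three elements is obtained by 2-sums along a tree. Each node is a circuit (a* polygon*) or a cocircuit (a* bond*) with at least three elements, and adjacent nodes have different types. The dual matroid has the same tree with the types exchanged.*

### 1.3 An introductory example

Let $x=(2/5,\dots,2/5)\in\mathbb R^5$. The matroids in $\mathcal M(x)$ are the loopless matroids of rank two whose parallel classes have size at most two. There are three of them up to isomorphism.

| Parallel pairs | 0 | 1 | 2 |
|---|---|---|---|
| $F_M(x)$ | 1.58528 | 1.55072 | 1.51616 |

The worst one is a triangle with two doubled edges. It is series-parallel, but it is neither a partition matroid nor a matroid with disjoint circuits.

Here one reaches the worst matroid by discarding bases while keeping $x$ in the base polytope. This approach fails in general. By a theorem of Lucas [16], any matroid obtained by discarding bases of a binary matroid is disconnected. Its base polytope then contains no generic point of the original one. Already the graphic matroid of $K_4$ must therefore be compared with matroids that give some sets a larger rank.

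### 1.4 Known results and our contributions

Every matroid on $n$ elements has a monotone CR scheme with balancedness $1-(1-1/n)^n$ [3]. This value is optimal for $U_n^1$ [4]. The thesis [1], which is our starting point, finds optimal schemes for matroids with pairwise disjoint circuits, uniform matroids and partition matroids. The last two results appear in [2]. For $U_n^k$ the optimal factor is
$$c(k,n)=1-\binom nk\Big(1-\frac kn\Big)^{n+1-k}\Big(\frac kn\Big)^k.$$

Husić, Koh, Loho and Végh [5] improve on $1-1/e$ for general matroids in terms of rank and girth. More recent work asks for concentration [18], dynamic updates [19], or schemes that work from samples [20]. We know of no earlier result describing the worst matroid at an arbitrary point.

We prove three results.

1. Every point of a base polytope with no integral coordinate has a *pivot pair* (Theorem 2.1). This is a pair $i,j$ for which the entire chord of the unit cube through the point, in direction $\mathbf 1_i-\mathbf 1_j$, lies in the polytope.
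2. For $y\in(0,1)^N$, every minimizer of $F_M(y)$ over $\mathcal M(x)$ is series-parallel (Theorem 3.1). Consequently, a balancedness guarantee at $x$ that holds for all series-parallel matroids with $x\in P(M)$ holds, with a monotone scheme, for all matroids with $x\in P(M)$ (Theorem 3.2).
3. For $1\le k<n$, we find the maximum of $k-F_M(x)$ over all matroids of rank $k$ on $n$ elements and all $x\in B(M)$, together with all maximizers (Theorem 4.1). They belong to two of the classes studied in [1].

The step along a full chord is the one used in pivotal sampling [9] and in Srinivasan's rounding [10] for uniform matroids. For general matroids, pipage rounding [7] finds a pair that can move a positive distance in both directions, but a rank constraint may stop it early. Theorem 2.1 shows that the pair can be chosen so that this never happens. It resembles the existence of pendant pairs for symmetric submodular functions [12], although our proof uses integrality and has no symmetry available.

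The merging argument of Section 3 is inspired by swap rounding [8]. The separation into boundary and interior points in Section 4, with a Hessian computation in the interior, follows the treatment of uniform matroids in [1].

## 2 An exchange theorem for fractional bases

### 2.1 Pivot pairs

Throughout this section, $x\in B(M)\cap(0,1)^N$. In particular, $M$ has no loops and no coloops. For distinct $i,j\in N$, let
$$\tau(i,j):=\min(1-x_i,\,x_j),\qquad x^{ij}:=x+\tau(i,j)(\mathbf 1_i-\mathbf 1_j).$$

**Definition 2.1.** The pair $\{i,j\}$ is a *pivot pair* if $x^{ij}$ and $x^{ji}$ both lie in $B(M)$.

**Theorem 2.1.** *Let $M$ be a matroid on a nonempty set $N$ and let $x\in B(M)\cap(0,1)^N$. Then there is a pivot pair. If $|N|\ge3$, then for every $z\in N$ there is a pivot pair avoiding $z$.*

*Remark.* If all coordinates equal $1/m$ for an integer $m\ge 2$, then $N$ splits into $m$ bases. A symmetric exchange [11] between two of them gives a pivot pair.

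Define the *slack* $s(X):=r(X)-x(X)$, a nonnegative submodular function. A set $X$ *separates* a pair if it contains exactly one of its elements. If it contains $i$ and misses $j$, we write $\tau(X):=\tau(i,j)$. A pair is then a pivot pair if and only if
$$s(X)\ge\tau(X)\quad\text{for every }X\text{ separating it.}\tag{2.1}$$

Notice that
$$s(X)=\sum_{e\in X}(1-x_e)\ \text{ if $X$ is independent},\qquad s(X)=x(N\setminus X)\ \text{ if $X$ is spanning}.\tag{2.2}$$
Such sets always satisfy (2.1). We call the remaining sets, which are dependent and nonspanning, *essential*.

The slack of $X$ for $(M^*,\mathbf 1-x)$ is $s(N\setminus X)$. Hence dualizing preserves pivot pairs and replaces essential sets by their complements.

### 2.2 Outline of the proof of Theorem 2.1

We use induction on $|N|$. The smallest possible case is $M=U_2^1$, where the theorem is clear. From now on, $|N|\ge3$ and the theorem holds for smaller ground sets.

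1. We choose an essential set $W$ of minimum slack.
2. We collapse elements outside $W$ into one element and find a pair in $W$ by induction.
3. We verify (2.1) by uncrossing with $W$. Only elements with coordinates close to $0$ or $1$ can obstruct this, and there are few of them.

### 2.3 Collapsing a set

**Lemma 2.1.** *Let $V\subseteq N$ with $2\le|V|\le|N|-2$, and let $D_0\subseteq D_1\subseteq N\setminus V$. Suppose that*
$$s(D_0\cup T)-s(D_0)\qquad\text{and}\qquad s(D_1\cup T)-s(D_1\cup V)\tag{2.3}$$
*are nonnegative for all $T\subseteq V$. Then there is a pair in $V$ such that both quantities are at least $\tau(T)$ for every $T\subseteq V$ separating it.*

*Proof.* Take a new element $\zeta$ and define, for $T\subseteq V$,
$$f(T)=r(D_0\cup T)-r(D_0),\qquad f(T+\zeta)=r(D_1\cup T)-r(D_1\cup V).$$
This function is submodular because $D_0\subseteq D_1$. Extend $x|_V$ to a vector $w$ by setting $w_\zeta=-x(V)$. The values of $f-w$ at $T$ and $T+\zeta$ are the two quantities in (2.3). Hence $w\in B(f)$.

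Apply Fact 1.1 to the box $[0,1]^V\times[\lfloor w_\zeta\rfloor,\lceil w_\zeta\rceil]$. After translating the last coordinate, we obtain a point in the base polytope of a matroid with fewer than $|N|$ elements.

If $w_\zeta\notin\mathbb Z$, induction gives a pivot pair avoiding $\zeta$. Otherwise $\zeta$ is a loop, and we delete it and apply induction. In both cases the two pivot steps keep $w$ in $B(f)$, which is the claim. $\square$

### 2.4 Proof of Theorem 2.1

Fix $z\in N$. If no essential set has slack below $1$, every pair is a pivot pair. Otherwise, let $W$ be an essential set of minimum slack $\sigma<1$, and let $U=N\setminus W$. By duality we may assume that $z\in U$. Since there are no loops or coloops, $|W|\ge2$ and $|U|\ge2$.

Call $e$ *light* if $x_e<\sigma$ and *heavy* if $1-x_e<\sigma$. By (2.2), we have:

> $(*)$ If $s(X)<\sigma$, then either $X$ is independent and all its elements are heavy, or $X$ is spanning and all elements outside it are light.

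Two light elements form a pivot pair, since both values of $\tau$ are below $\sigma$. The same holds for two heavy elements. We may thus assume that **$N-z$ contains at most one light element and at most one heavy element**.

Let $L$ be the set of light elements of $U$, and let $Q=U\setminus L$. Then $|L|\le2$. The set $N\setminus L=W\cup Q$ is spanning, as otherwise it would be essential with slack at most $x(L)-1<\sigma$. Therefore
$$s(W\cup Q)=x(L)\qquad\text{and}\qquad Q\ne\emptyset.$$

Submodularity gives, for every $X$,
$$s(X)\ge s(X\cap W)+s(X\cup W)-\sigma.\tag{2.4}$$
If $Q\not\subseteq X$, then $X\cup W$ is dependent and misses an element that is not light. By $(*)$ its slack is at least $\sigma$. Hence
$$Q\not\subseteq X\quad\Longrightarrow\quad s(X)\ge s(X\cap W).\tag{2.5}$$

**Case 1: $s(Q\cup T)\ge x(L)$ for all $T\subseteq W$.** Apply Lemma 2.1 with $(V,D_0,D_1)=(W,\emptyset,Q)$. Let $X$ separate the resulting pair, and put $T=X\cap W$.

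If $Q\not\subseteq X$, then $s(X)\ge s(T)\ge\tau(X)$ by (2.5). If $Q\subseteq X$, submodularity applied to $X$ and $W\cup Q$ gives
$$s(X)\ge s(Q\cup T)-s(W\cup Q)\ge\tau(X).$$
So we have a pivot pair, and it avoids $z$.

Suppose now that Case 1 does not apply. Choose $T_0\subseteq W$ such that $W':=Q\cup T_0$ has slack below $x(L)$. By (2.2), $W'$ is nonspanning. The number
$$s(W)+s(W')-s(W\cup W')-s(W\cap W')=\sigma+s(W')-x(L)-s(T_0)$$
is nonnegative, and it is an integer because the $x$-terms on the left cancel. It is also smaller than $\sigma<1$, so it vanishes:
$$s(W')-s(T_0)=x(L)-\sigma.\tag{2.6}$$

In particular, $s(T_0)<\sigma$. As $T_0$ is nonspanning and avoids $z$, it is empty or consists of one heavy element.

If $|L|=1$, then $s(W')<x(L)<\sigma$. So $W'$ is independent and $s(W')\ge s(T_0)$, contradicting (2.6). Also $L\neq\emptyset$, since $x(L)>s(W')\ge 0$. Thus $L=\{z,a\}$ for some $a$, and
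$$x(L)-\sigma<\sigma.\tag{2.7}$$

**Case 2: $T_0=\emptyset$.** By (2.6) and (2.7), the nonspanning set $Q$ has slack below $\sigma$. Hence $Q=\{b\}$ for a heavy element $b$, and $U=\{z,a,b\}$. Moreover, $W$ contains no heavy element.

*Suppose that $a$ and $z$ are parallel.* Apply Lemma 2.1 with $(W,\emptyset,U)$, whose hypotheses hold because $s\ge0$. Let $X$ separate the resulting pair, and put $T=X\cap W$.

- If $b\notin X$, then $s(X)\ge s(T)$ by (2.5).
- If $b\in X$ and $X\cap L=\emptyset$, then $s(X\cup W)=x(L)\ge\sigma$ by (2.6). So $s(X)\ge s(T)$ by (2.4).
- If $b\in X$ and $X$ meets $L$, then $X$ spans $U$. So $s(X)\ge s(U\cup T)$.

In each situation $s(X)\ge\tau(X)$.

*Suppose that $a$ and $z$ are not parallel.* We show that $\{a,b\}$ is a pivot pair. Since $\tau(b,a)<\sigma$, only essential sets $X$ with $a\in X$ and $b\notin X$ need checking.

As $\{a,z\}$ is independent, $T=X\cap W$ is nonempty. By $(*)$, we have $s(T)\ge\sigma>x_z$. Also, $W$ does not span $a$, since otherwise $W+a$ would be essential with smaller slack. Therefore $r(X)\ge r(T)+1$, and
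$$s(X)\ge s(T)+1-x_a-x_z>1-x_a\ge\tau(a,b).$$

**Case 3: $T_0=\{b\}$ for a heavy element $b\in W$.** Now $Q$ is nonempty, nonspanning and has no heavy element, so $s(Q)\ge\sigma$. If $Q$ did not span $b$, we would have $s(W')-s(\{b\})=s(Q)\ge\sigma$, contradicting (2.6) and (2.7).

Thus $Q$ spans $b$, and $W'$ is essential. Equation (2.6) then gives $s(\{b\})\ge2\sigma-x_a-x_z$, so
$$s(\{b\})+x_l>\sigma\qquad\text{for both }l\in L.\tag{2.8}$$

If $|W|=2$, then $W$ is a parallel pair $\{i,j\}$. For $i\in X$ and $j\notin X$ we have $s(X)=s(X+j)+x_j\ge x_j$, and symmetrically. So $W$ is a pivot pair.

If $|W|\ge3$, apply Lemma 2.1 with $(V,D_0,D_1)=(W-b,\{b\},U+b)$. Its first hypothesis holds because $(*)$ gives $s(T+b)\ge\sigma>s(\{b\})$ for nonempty $T\subseteq V$. Its second holds because $s(N)=0$.

Let $X$ separate the resulting pair, and put $T=X\cap V$. Then
$$s(T+b)\ge\tau(X)+s(\{b\}),\qquad s((U+b)\cup T)\ge\tau(X).\tag{2.9}$$
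Submodularity also gives $s(T)\ge s(T+b)-s(\{b\})\ge\tau(X)$. Hence $s(X\cap W)\ge\tau(X)$, and (2.5) settles all sets with $Q\not\subseteq X$.

If $Q\subseteq X$, we may assume that $b\in X$, since adding a spanned element lowers the slack. If moreover $L\subseteq X$, we use the second inequality in (2.9). Otherwise $X\cup W$ is spanning and misses some $l\in L$. Then (2.4), (2.9) and (2.8) give
$$s(X)\ge\tau(X)+s(\{b\})+x_l-\sigma>\tau(X).$$
This completes the proof. $\square$

## 3 The worst matroid at a given point

### 3.1 The comparison theorem

The induction requires us to distinguish the point $x$, which must lie in the polytope, from the sampling probabilities $y$. It also works for a family of objectives. Fix $\lambda>0$ and let
$$\varphi(h):=\sum_{l=0}^{h-1}\lambda^l,\qquad \Phi_M(y):=\mathbb E\big[\varphi(r_M(R(y)))\big].$$
The function $\varphi$ is strictly increasing and satisfies $\varphi(h+1)=1+\lambda\varphi(h)$. For $\lambda=1$ we get $\Phi_M=F_M$.

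**Theorem 3.1.** *Let $x\in[0,1]^N$ have integer sum, and let $y\in(0,1)^N$ and $\lambda>0$. Every minimizer of $\Phi_M(y)$ over $M\in\mathcal M(x)$ is series-parallel.*

*Proof.* We use induction on $|N|$, the empty case being trivial. Let $M$ be a minimizer. In each case below we define vectors $x',y'$ on a ground set with one element fewer, with $y'$ still in the open cube. We also define an extension $K\mapsto K^+$ of a type allowed in Definition 1.2, and show:

- (a) If $K\in\mathcal M(x')$, then $K^+\in\mathcal M(x)$. Moreover, $\Phi_{K^+}(y)$ is a fixed strictly increasing affine function of $\Phi_K(y')$.
- (b) $M=K^+$ for some $K\in\mathcal M(x')$.

The matroid $K$ in (b) is then a minimizer for $(x',y')$. It is series-parallel by induction, and hence so is $M$.

**An integral coordinate.** Suppose that $x_e\in\{0,1\}$. Let $x',y'$ be the restrictions to $N-e$.

- If $x_e=0$, add $e$ as a loop. Then $\Phi_{K^+}(y)=\Phi_K(y')$. Let $K_0=M\setminus e$.
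- If $x_e=1$, add $e$ as a coloop. Then $\Phi_{K^+}(y)=y_e+(1-y_e+\lambda y_e)\Phi_K(y')$. Let $K_0=M/e$.

In both cases (a) holds, $K_0\in\mathcal M(x')$, and $r_{K_0^+}\le r_M$ on all sets. Every set has positive probability, so minimality forces $M=K_0^+$.

**No integral coordinate.** By Theorem 2.1 there is a pivot pair $\{i,j\}$. We replace it by one element $g$ and leave all other coordinates unchanged. Let $p_h>0$ be the probability that $R(y)$ contains exactly $h$ elements of the pair. Below, $S$ ranges over subsets of $N\setminus\{i,j\}$.

*If $x_i+x_j\le1$*, let $K^+$ replace $g$ by the parallel pair $i,j$. It gives rank $r_K(S)$ to $S$, and rank $r_K(S+g)$ to $S+i$, $S+j$ and $S+i+j$. Put
$$x'_g=x_i+x_j,\qquad y'_g=p_1+p_2.$$
Then $\Phi_{K^+}(y)=\Phi_K(y')$. Let $K_i=M\setminus j$ and $K_j=M\setminus i$, with the surviving element of the pair renamed $g$.

*If $x_i+x_j>1$*, let $K^+$ replace $g$ by the series pair $i,j$. It gives rank $r_K(S)$ to $S$, rank $r_K(S)+1$ to $S+i$ and $S+j$, and rank $r_K(S+g)+1$ to $S+i+j$. Put
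$$x'_g=x_i+x_j-1,\qquad Z=p_0+\lambda(p_1+p_2),\qquad y'_g=\lambda p_2/Z.$$
Then $\Phi_{K^+}(y)=p_1+p_2+Z\,\Phi_K(y')$. Let $K_i=M/i$ and $K_j=M/j$, again with the surviving element renamed $g$.

In both cases the rank formulas show that $x'\in B(K)$ implies $x\in B(K^+)$. This proves (a). Furthermore, $x^{ij}\in B(M)$ gives $K_i\in\mathcal M(x')$, and $x^{ji}\in B(M)$ gives $K_j\in\mathcal M(x')$.

Let $M_i=K_i^+$ and $M_j=K_j^+$. In both cases,
$$r_{M_i}(S+i)=r_{M_i}(S+j)=r_M(S+i),\tag{3.1}$$
$$r_{M_i}(S)\le r_M(S),\qquad r_{M_i}(S+i+j)\le r_M(S+i+j),\tag{3.2}$$
and symmetrically for $M_j$. With $\theta=y_i(1-y_j)/p_1\in(0,1)$, we claim that
$$\Phi_M(y)\ge\theta\,\Phi_{M_i}(y)+(1-\theta)\,\Phi_{M_j}(y).\tag{3.3}$$

To see this, condition on $R(y)\setminus\{i,j\}=S$. By (3.1), the outcomes containing exactly one element of the pair contribute
$$p_1\big(\theta\varphi(r_M(S+i))+(1-\theta)\varphi(r_M(S+j))\big)$$
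to each side. The other two outcomes are covered by (3.2).

Since $M$ is a minimizer, (3.3) is an equality. So (3.2) holds with equality for every $S$, for both $M_i$ and $M_j$. In the parallel case this says that $r_M(S+i)=r_M(S+i+j)=r_M(S+j)$. In the series case it says that $r_M(S+i)=r_M(S)+1=r_M(S+j)$. Together with (3.1), we get $M=M_i$, which proves (b). $\square$

**Corollary 3.1.** *Let $x\in[0,1]^N$ have integer sum and let $y\in[0,1]^N$. Each of the following attains its minimum over $\mathcal M(x)$ at some series-parallel matroid: the expected rank $F_M(y)$, the probability that $R(y)$ is spanning, and the number of bases.*

*Proof.* Since $\mathcal M(x)$ is finite, having a series-parallel minimizer is preserved under limits of objectives. Continuity in $y$ therefore gives such a minimizer for $\Phi_M(y)$ on the closed cube.

Let $k=x(N)$, which we may assume is positive. As $\lambda\to\infty$, the quantity $\lambda^{1-k}\Phi_M(y)$ tends to the spanning probability. As $\varepsilon\to0$, the quantity $\varepsilon^{-k}\,\mathbb P[R(\varepsilon\mathbf 1)\text{ is spanning}]$ tends to the number of bases. $\square$

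*Remark.* It is classical that the connected matroid of given rank and size with the fewest bases is series-parallel (see [17]). The corollary gives a series-parallel minimizer when the constraint is to contain a prescribed point. The choice $x=(k/n)\mathbf 1$ corresponds to uniformly dense matroids.

### 3.2 Monotone CR schemes

**Theorem 3.2.** *Let $x,c\in[0,1]^N$. Suppose that every series-parallel matroid $M'$ on $N$ with $x\in P(M')$ has a $c$-balanced CR scheme at $x$. Then every matroid $M$ on $N$ with $x\in P(M)$ has a monotone $c$-balanced CR scheme at $x$.*

*In particular, among all matroids whose polytope contains $x$, the smallest optimal balancedness at $x$ is attained by a series-parallel matroid.*

We need a pointwise form of the known duality between CR schemes and expected rank [3, 6]. We include its short proof.

**Lemma 3.1.** *Let $x\in P(M)$ and $G(S):=\mathbb E[r(R(x)\cap S)]$. If a $c$-balanced scheme at $x$ exists, then $\sum_{e\in S}c_ex_e\le G(S)$ for all $S$. Conversely, these inequalities imply that a monotone $c$-balanced scheme exists.*

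*Proof.* The first claim follows from $|\pi(R)\cap S|\le r(R\cap S)$.

For the converse, $G$ is monotone and submodular, and the vector $(c_ex_e)_e$ lies in its polymatroid. By Edmonds' greedy theorem (see [13]), this vector is dominated by a convex combination of the vectors
$$v_{e_l}=G(\{e_1,\dots,e_l\})-G(\{e_1,\dots,e_{l-1}\}),$$
where $e_1,\dots,e_n$ ranges over the orderings of $N$.

Consider the scheme that keeps $e_l\in A$ exactly when it is not spanned by $A\cap\{e_1,\dots,e_{l-1}\}$. It is monotone, and on input $R(x)$ it outputs $e_l$ with probability $v_{e_l}$. Drawing the ordering according to the convex combination gives the required scheme. $\square$

*Proof of Theorem 3.2.* Fix $S\subseteq N$ and choose $w\in B(M|S)$ with $w\ge x|_S$. By Corollary 3.1 there is a series-parallel matroid $K\in\mathcal M(w)$ with $F_K(x|_S)\le F_{M|S}(x|_S)$.

Add the elements of $N\setminus S$ to $K$ as coloops. The resulting matroid is series-parallel and its polytope contains $x$. The hypothesis and Lemma 3.1 give
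$$\sum_{e\in S}c_ex_e\le F_K(x|_S)\le\mathbb E[r_M(R(x)\cap S)].$$
As $S$ was arbitrary, the second part of Lemma 3.1 applies to $M$. $\square$

## 4 The worst matroid of given rank and size

### 4.1 The extremal theorem

For $x\in B(M)$, define the *loss*
$$\Lambda(M,x):=r(N)-F_M(x)=\mathbb E\big[|R(x)|-r(R(x))\big].$$
This is the smallest expected number of elements that a CR scheme at $x$ can drop. The formula for the dual rank function gives
$$\Lambda(M^*,\mathbf 1-x)=\Lambda(M,x).\tag{4.1}$$
We write $\ell(u):=(1-1/u)^u$.

**Theorem 4.1.** *Let $1\le k<n$ and $t=\min(k,n-k)$. Write $n=n_1+\dots+n_t$ with integers that differ by at most one. For every matroid $M$ of rank $k$ on $n$ elements and every $x\in B(M)$,*
$$\Lambda(M,x)\le\sum_{l=1}^t\Big(1-\frac1{n_l}\Big)^{n_l}.$$
*Equality holds exactly in the following cases.*

- *$k\le n/2$, $M\cong\bigoplus_l U^1_{n_l}$, and $x$ equals $1/n_l$ on the $l$-th block.*
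- *$k\ge n/2$, $M\cong\bigoplus_l U^{n_l-1}_{n_l}$, and $x$ equals $1-1/n_l$ on the $l$-th block.*

The table compares this value with the largest loss of $U_n^k$, which is $k(1-c(k,n))$ by [1, 2], and with the general bound $t\,\ell(n)$ that follows from [3] and (4.1).

| $(k,n)$ | $(2,4)$ | $(2,5)$ | $(3,7)$ | $(5,10)$ |
|---|---|---|---|---|
| Uniform matroid | 0.375 | 0.415 | 0.504 | 0.615 |
| Exact worst case | 0.500 | 0.546 | 0.796 | 1.250 |
| $t\,\ell(n)$ | 0.633 | 0.655 | 1.020 | 1.743 |

For the proof, we take a maximizing pair $(M,x)$. If some proper nonempty set is tight, we split the matroid and use induction. Otherwise, Theorem 3.1 shows that $M$ is series-parallel, and we examine the derivatives of $F_M$ at $x$.

### 4.2 Interior minima of the expected rank

Every $U_n^k$ with $1\le k<n$ minimizes its expected rank over the base polytope at the centre [1, 2]. Series-parallel matroids almost never have an interior minimum.

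**Proposition 4.1.** *Let $M$ be a connected series-parallel matroid on $n\ge2$ elements. Suppose that $x\in B(M)\cap(0,1)^N$ is a local minimum of $F_M$ on the hyperplane $x(N)=r(N)$. Then $M$ is $U_n^1$ or $U_n^{n-1}$.*

Consider a polygon with $d\ge3$ elements in the tree of Fact 1.2. It represents $M$ as a cycle whose edges have been replaced by two-terminal graphs $G_1,\dots,G_d$, which we call *branches*. A branch is either a single edge or is *compound*. A compound branch corresponds to a neighbouring bond, and is therefore a parallel composition of two smaller two-terminal graphs.

Let $q_l\in(0,1)$ be the probability that $R(x)\cap G_l$ connects the terminals of $G_l$. Then
$$F_M=\sum_{l=1}^dF_{G_l}-\prod_{l=1}^dq_l.\tag{4.2}$$
The next lemma is a Hessian computation, given in the Appendix.

**Lemma 4.1.** *Under the hypotheses of Proposition 4.1, if $G_1$ and $G_2$ are compound branches of a polygon, then $\prod_{l\ge3}q_l>\min(q_1,q_2)$.*

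*Proof of Proposition 4.1.* The claim is clear if $n=2$ or if the tree has one node. Suppose it has at least two nodes. We have $F_{M^*}(\mathbf 1-x)=F_M(x)+n-2r(N)$ on the whole hyperplane, so we may dualize and assume that some leaf of the tree is a bond.

The elements of $N$ in this bond form a set $C$ of at least two parallel edges. This set is a compound branch of the neighbouring polygon, and we denote its connection probability by $q_C$.

That polygon has at most two compound branches. Indeed, given three of them, the two with the largest values of $q$ would violate Lemma 4.1. Hence some branch is a single edge.

Let $e$ be any single-edge branch, and let $\rho<1$ be the product of the $q_l$ over the branches other than $C$ and $e$. Choose $a\in C$ with $x_a$ smallest, and put $u=\prod_{b\in C-a}(1-x_b)$. Then
$$x_a\le\tfrac12,\qquad 1-u\ge x_a,\qquad q_C=1-u(1-x_a).$$

By (4.2), $\partial_aF_M=u(1-\rho x_e)$ and $\partial_eF_M=1-\rho q_C$. These derivatives agree at a local minimum on the hyperplane. Rearranging gives
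$$\frac1\rho=1+\frac{u(x_a-x_e)}{1-u}.$$
Since $\rho<1$, we get $x_e<x_a\le1/2$. The right-hand side is less than $2$, so $\rho>1/2$.

Two single-edge branches $e,e'$ would form a cocircuit and satisfy $x_e+x_{e'}\ge1$, which is impossible. The polygon therefore has exactly three branches: $C$, the edge $e$, and a compound branch with connection probability $\rho$. But $x_e<x_a\le q_C$ and $x_e<1/2<\rho$, contradicting Lemma 4.1. $\square$

### 4.3 Proof of Theorem 4.1

Fix an integer $m\ge2$, and let $u\mapsto\alpha+\beta u$ be the affine function that agrees with $\ell$ at $m$ and $m+1$. By Lemma A.1, $\alpha$ and $\beta$ are positive, and
$$\ell(j)\le\alpha+\beta j\quad\text{for all integers }j\ge2,\text{ with equality only for }j\in\{m,m+1\}.\tag{4.3}$$
Let $t(M)$ be the minimum of the rank and the corank of $M$.

**Proposition 4.2.** *For every matroid $M$ on $n\ge1$ elements and every $x\in B(M)$,*
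$$\Lambda(M,x)\le\alpha\,t(M)+\beta n.$$
*If equality holds, then $M$ is a direct sum of blocks of sizes $m$ or $m+1$, which are all of the form $U_j^1$ or all of the form $U_j^{j-1}$, and $x$ is constant on each block.*

*Proof.* We use induction on $n$. For $n=1$ the loss is $0<\beta$. Let $n\ge2$. By compactness, it suffices to prove both claims for the pairs $(M,x)$ that maximize the loss for their rank and size.

*Suppose that $x(S)=r(S)$ for some $\emptyset\ne S\subsetneq N$.* The restrictions of $x$ lie in $B(M|S)$ and $B(M/S)$, and submodularity gives
$$r(A)\ge r(A\cap S)+r_{M/S}(A\setminus S)\qquad\forall A\subseteq N.\tag{4.4}$$
Taking expectations and using induction,
$$\Lambda(M,x)\le\alpha\big(t(M|S)+t(M/S)\big)+\beta n\le\alpha\,t(M)+\beta n.$$

If equality holds, both minors have the stated form. In particular $x\in(0,1)^N$, so (4.4) is an equality for every $A$. Hence $M=M|S\oplus M/S$. The total number of blocks is $t(M|S)+t(M/S)=t(M)$. Every block has positive rank and corank, so either all blocks have rank one or all have corank one.

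*Suppose that there is no such $S$.* Then $M$ is connected, $x\in(0,1)^N$, and $B(M)$ contains a neighbourhood of $x$ in the hyperplane $x(N)=r(N)$.

By maximality, $M$ minimizes $F_M(x)$ over $\mathcal M(x)$. So $M$ is series-parallel by Theorem 3.1. Also by maximality, $x$ is a local minimum of $F_M$ on the hyperplane. Proposition 4.1 shows that $M$ is $U_n^1$ or $U_n^{n-1}$.

The loss is then $\prod_e(1-x_e)$ or $\prod_ex_e$, respectively. By the arithmetic-geometric mean inequality it is at most $\ell(n)$, with equality only for constant $x$. Both claims now follow from (4.3). $\square$

*Proof of Theorem 4.1.* Take $m=\lfloor n/t\rfloor\ge2$. Every $n_l$ equals $m$ or $m+1$, so
$$\alpha t+\beta n=\sum_{l=1}^t\ell(n_l).$$
Proposition 4.2 gives the bound and shows that only the listed pairs can attain it. They do attain it, because the loss is additive over direct sums and the $l$-th block contributes $\ell(n_l)$. $\square$

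## 5 Conclusion and outlook

A balancedness guarantee that depends only on the fractional point can be checked on series-parallel graphs alone. When the point also varies, with rank and size fixed, the largest loss on the base polytope comes from parallel classes or from disjoint circuits.

We have not obtained a closed formula for the worst balancedness at a general point, nor an efficient algorithm for finding a worst series-parallel matroid. The schemes of Theorem 3.2 come from a convex decomposition and are less explicit than those of [1, 2]. It would be interesting to know whether repeated pivoting yields an explicit scheme with the same guarantees.

## A Appendix

*Proof of Lemma 4.1.* Let $H$ be the negative of the Hessian of $F_M$ at $x$. Its diagonal is zero because $F_M$ is multilinear. Put $\rho=\prod_{l\ge3}q_l$.

Since $M$ is connected, each edge $e\in G_l$ lies on a path in $G_l$ between the terminals. As $x\in(0,1)^N$, this gives $\partial_eq_l>0$. By (4.2),
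$$H_{ef}=\rho\,\partial_eq_1\,\partial_fq_2\qquad\text{for }e\in G_1,\ f\in G_2.$$

Write $G_1$ as a parallel composition of $G'$ and $G''$, with connection probabilities $q'$ and $q''$. Then
$$F_{G_1}=F_{G'}+F_{G''}-q'q'',\qquad 1-q_1=(1-q')(1-q'').$$
For $e\in G'$ and $e'\in G''$, equation (4.2) gives
$$H_{ee'}=(1-\rho q_2)\,\partial_eq'\,\partial_{e'}q''=\frac{1-\rho q_2}{1-q_1}\,\partial_eq_1\,\partial_{e'}q_1.$$

Fix such edges $e,e'$ and set $v_1=\mathbf 1_e/\partial_eq_1+\mathbf 1_{e'}/\partial_{e'}q_1$. Define $v_2$ in the same way from $G_2$. On the plane spanned by $v_1$ and $v_2$, the form $H$ has matrix
$$\begin{pmatrix}2\dfrac{1-\rho q_2}{1-q_1}&4\rho\\[2mm]4\rho&2\dfrac{1-\rho q_1}{1-q_2}\end{pmatrix}.$$

Suppose that $\rho\le\min(q_1,q_2)$. Then
$$\frac{1-\rho q_l}{1-q_l}\ge1+q_l>2\rho\qquad\text{for }l=1,2,$$
so this matrix is positive definite. The plane contains a nonzero vector whose coordinates sum to zero. Along that vector $F_M$ has negative second derivative, contradicting local minimality. $\square$

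**Lemma A.1.** *The function $\ell$ is strictly increasing and strictly concave on $(1,\infty)$. For $m\ge2$, the numbers $\beta=\ell(m+1)-\ell(m)$ and $\alpha=\ell(m)-m\beta$ are positive.*

*Proof.* Let $g=\log\ell$. Then
$$g'(u)=\log\Big(1-\frac1u\Big)+\frac1{u-1},\qquad g''(u)=-\frac1{u(u-1)^2}.$$
The inequalities $-\frac1{u-1}<\log(1-\frac1u)<-\frac1u$ give $0<g'(u)<\frac1{u(u-1)}$. Hence $\ell'>0$ and $\ell''=\ell\,(g''+g'^2)<0$. Finally,
$$0<m\beta<m\,\ell'(m)<\frac{\ell(m)}{m-1}\le\ell(m).\qquad\square$$
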